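# Axial Vectors Lower the Sensitivity Needed by Lipschitz Peptide Samplers from $n^{1/2}$ to $n^{1/3}$, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Axial vector features allow an equivariant peptide generator to prefer one handedness. We determine how much they can help samplers that are Lipschitz functions of Gaussian noise. The task is to produce, with fixed probability, $n$ stereocenters that are all L and all a fixed distance from planar. Let $\Lambda$ be the Lipschitz constant in the noise, and let $\Delta$ be the largest change in the output when the pocket is reoriented and the noise is kept. For a chiral pocket with finite symmetry group, the least possible $\Lambda+\Delta$ is $\Theta(n^{1/2})$ for $E(3)$-equivariant samplers and $\Theta(n^{1/3})$ for $SE(3)$-equivariant samplers. If this group is nontrivial, the least possible $\Lambda$ alone is $\Theta(n^{1/3})$ when its order is even and $\Theta(n^{1/5})$ when its order is odd. The lower bounds hold for every architecture and noise dimension, and rest on a noise-stability estimate for optimal transport. The matching samplers generate stereocenters, not bonded chains.

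## 1 Introduction

A peptide is homochiral only if every stereocenter has the intended handedness. A model that diffuses coordinates must achieve this starting from Gaussian noise, which has no handedness. Yang et al. (2026) report that $E(3)$-equivariant generators give the intended handedness to 50–85% of residues on L targets. Their axial feature injection (AFI) keeps only $SE(3)$-equivariance and raises this figure above 99.8%.

Their theory has two parts. AFI generically separates a structure from its mirror image (their Theorem 3.1), and a diffusion with Lipschitz drift is stable in its condition (their Theorem 3.4). Neither part concerns the handedness of the output. The natural strengthening would be an AFI sampler that generates homochiral peptides of any length, with stability constants independent of the length. We show that no such sampler exists, and we find the optimal rate of growth.

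There are two obvious designs for $n$ residues. One copies a frame from the pocket to every residue, so turning the pocket moves the output by order $\sqrt n$. The other builds each frame from its own noise with a cross product. It needs a Lipschitz constant of order $\sqrt n$ to make all the frames nondegenerate at once. With axial vectors, both designs can be beaten. Our contributions are the following.

(1) We prove a lower bound for all equivariant Lipschitz samplers driven by Gaussian noise. In the $SE(3)$ case, constant success probability requires $n=O\big((1+\Lambda)(\Lambda^2+\Delta^2)\big)$.

(2) We construct matching stereocenter samplers. This gives the exponents $1/2$ and $1/3$ for $\Lambda+\Delta$, and the optimal order of $\Lambda$ for every finite pocket symmetry.

(3) We apply the lower bound to latent diffusion with Lipschitz drift and decoder. If the other constants stay bounded, the Grönwall factor $e^{L_zT}$ in the stability theorem of Yang et al. must be $\Omega(n^{1/3})$.

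## 2 Related Works

**Chirality in generative models.** Reflection-equivariant generators with reflection-invariant inputs produce racemic output (Dumitrescu et al., 2025). Remedies include cross-product frames (Morehead & Cheng, 2024), AFI, and learned handed frames (Zhang et al., 2026). We bound what can be achieved by any remedy that stays Lipschitz and $SE(3)$-equivariant.

**Lipschitz generators.** The closest quantitative work is by Salmona et al. (2022). They use Gaussian isoperimetry to bound the Lipschitz constant needed to reach separated modes; see also Tam et al. (2026). Applied to the all-L and all-D modes, that method gives the exponent $1/2$. It does not give the $SE(3)$ bound, because the set of all-L outputs is connected.

**Topological obstructions.** Dym et al. (2024) prove that point clouds have no continuous rotation canonicalization. Lawrence et al. (2025) study symmetry breaking by randomness. Waist inequalities (Gromov, 2003) turn obstructions into measure bounds. Our Lemma A.2 is an elementary estimate of that kind for one residue, and we claim no novelty for it. By itself it gives no dependence on $n$, since all residues could fail on the same rare event. Controlling the $n$ residues simultaneously is the subject of this paper.

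**Optimal transport.** Lemma A.3 starts from the Monge–Ampère proof of Talagrand's inequality by Cordero-Erausquin (2002). Related Sobolev estimates for transport maps are due to Kolesnikov (2013). Our maps can jump, so we prove a fractional estimate.

## 3 Method

### 3.1 Preliminary

Norms are Euclidean or Frobenius unless stated otherwise. A non-glycine residue is described by its bond vectors
$$Y=[\,N-C_\alpha,\ C-C_\alpha,\ C_\beta-C_\alpha\,]\in\mathbb R^{3\times3}.$$
It is L when $\det Y>0$. The least singular value $\sigma_3(Y)$ is the distance from $Y$ to the planar configurations.

We fix a margin and use it as the unit of length. A residue is **resolved** if $\sigma_3(Y)\ge1$, and **valid** if it is resolved and L. A margin is necessary, since shrinking the output reduces every Lipschitz constant without changing any sign.

Bond vectors are translation invariant. So we take $G=O(3)$ for an $E(3)$ model and $G=SO(3)$ for an $SE(3)$ model such as AFI. The noise $z$ is standard Gaussian in a finite-dimensional space $V$ of scalars and 3-vectors, and $G$ acts on the vectors. It includes all the randomness used in sampling.

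The pocket $c$ belongs to a set on which $G$ acts. Its symmetry group is $H=\{R\in G:Rc=c\}$. For example, if the model ignores the order of pocket atoms, a pocket on the axis of a homodimer has $|H|=2$.

A **sampler** is a map $F=(F_1,\dots,F_n):Gc\times V\to(\mathbb R^{3\times3})^n$ satisfying
$$F(Rc',Rz)=R\,F(c',z)\qquad(R\in G,\ c'\in Gc).$$
Its **noise sensitivity** and **pose sensitivity** are
$$\Lambda=\operatorname{Lip}F(c,\cdot),\qquad \Delta=\sup_{R\in G}\ \sup_z\|F(Rc,z)-F(c,z)\|.$$
By equivariance, $\Lambda$ is the same for every pose of the pocket. For $h\in G$, define $\Delta_h$ like $\Delta$, with $R$ restricted to powers of $h$. Then $\Delta_h\le\Delta$, and $\Delta_h=0$ if $hc=c$.

### 3.2 A lower bound for all residues at once

For $h\in O(3)$ of finite order, put
$$k(h)=\begin{cases}1&\text{if }\det h=-1,\\ 2&\text{if $h$ is a half-turn},\\ 4&\text{if $h$ is a rotation of odd order at least 3.}\end{cases}$$

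**Theorem 3.1 (Simultaneous lower bound).** *Let $h\in G$ be of one of these three types, and let $k=k(h)$. Suppose that $\Lambda$ and $\Delta_h$ are finite, and that all $n$ residues of $F(c,z)$ are resolved with probability at least $q>0$. Then*
$$n\ \le\ C_h\,(1+\Lambda)^{k-1}\,(\Lambda^2+\Delta_h^2)\,\log^{3/2}(e/q),$$
*where $C_h$ depends only on the conjugacy class of $h$.*

The pocket need not be symmetric, and the residues may have either handedness. Taking $h$ to be the inversion, or a half-turn, gives for every pocket and constant $q$
$$E(3):\quad n=O(\Lambda^2+\Delta^2),\qquad\qquad SE(3):\quad n=O\big((1+\Lambda)(\Lambda^2+\Delta^2)\big).$$

The proof, in Appendix A.4, repairs the sampler. We transport the noise optimally onto the set where all residues are resolved. The transport map may jump, so we average its displacement over perturbations of size $1/\Lambda$. For $\Lambda\ge1$, $\Delta_h=0$ and constant $q$, each repaired residue is $O(\Lambda)$-Lipschitz, and only $O(\Lambda)$ of them are nearly planar on average. Topology forces each one to be nearly planar with probability $\Omega(\Lambda^{-k})$. Hence $n=O(\Lambda^{k+1})$.

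### 3.3 Optimal sensitivity

Fix $q\in(0,1)$. Call a sampler **successful** if all $n$ residues of $F(c,z)$ are valid with probability at least $q$. The infima below range over successful samplers with any noise dimension. Implied constants depend only on $q$ and $H$.

**Theorem 3.2 (Cube-root law).** *Let the symmetry group of $c$ in $O(3)$ be finite and contain only rotations. Then*
$$\inf(\Lambda+\Delta)=\begin{cases}\Theta(n^{1/2})&\text{for }G=O(3),\\ \Theta(n^{1/3})&\text{for }G=SO(3).\end{cases}$$
*Suppose also that $H$ is trivial and $G=SO(3)$. There is $a=a(q)>0$ such that, for $1\le\Lambda_0\le an^{1/3}$, the infimum of $\Delta$ subject to $\Lambda\le\Lambda_0$ is $\Theta(\sqrt{n/\Lambda_0})$.*

For a symmetric pocket, no amount of pose sensitivity can replace noise sensitivity.

**Theorem 3.3 (Symmetric pockets).** *Let $H$ be finite, and place no restriction on $\Delta$. Then $\inf\Lambda$ is as follows.*

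| Symmetry group $H$ | $\inf\Lambda$ |
|---|---|
| trivial | $0$ |
| rotations only, odd order at least 3 | $\Theta(n^{1/5})$ |
| rotations only, even order | $\Theta(n^{1/3})$ |
| contains an improper element, with $q<1/2$ | $\Theta(n^{1/2})$ |

### 3.4 Implementation of the cube-root sampler

We describe the case $G=SO(3)$ with $H$ trivial. Residue $i$ receives two noise vectors $X_i\in\mathbb R^{3\times2}$. We use two $O(\lambda)$-Lipschitz maps.

The first, $\Phi$, softly orthonormalizes the two vectors and appends their cross product, as in the rotation parametrization of Zhou et al. (2019). It is equivariant but sometimes degenerate.

The second, $U$, always returns a rotation but is not equivariant. It removes the singularity of $\Phi$ by twisting along a thin sheet, in the manner of a Dirac string. It differs from $\Phi$ with probability $O(1/\lambda)$.

Let $\pi_r$ be the projection onto the ball of radius $r$ in $\mathbb R^{9n}$, and set
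$$F(Rc,X)=\big(\Phi(X_i)\big)_i+R\,\pi_r\Big(\big((U-\Phi)(R^{-1}X_i)\big)_i\Big).$$
Typically only $O(n/\lambda)$ residues consult the pocket, so $r=O(\sqrt{n/\lambda})$ suffices. Then $\Lambda=O(\lambda)$ and $\Delta\le2r$. The two costs balance at $\lambda=n^{1/3}$.

The same formula can be used on the orbit of the mirror-image pocket. It then returns L residues for both pockets, with outputs at most $2r$ apart. Multiplying each output on the right by an ideal L template gives ideal bond geometry and changes only constants.

## 4 Consequences for Latent Diffusion

Let the condition $c$, including the pocket coordinates, lie in a Euclidean space on which $G$ acts orthogonally. Consider the discretized sampler
$$Z_{j+1}=Z_j+\tau\,b_\theta(Z_j,t_j,c)+\sigma(t_j)\sqrt\tau\,\xi_j,\qquad 0\le j<J,\quad J\tau=T,$$
where $Z_0$ and the $\xi_j$ are independent standard Gaussians.

As in Assumption 3.3 of Yang et al., let the drift be $L_z$-Lipschitz in the state and $L_c$-Lipschitz in the condition. Let the decoder be jointly $L_D$-Lipschitz in $Z_J$, $c$ and any Gaussian noise of its own. Assume that both are $G$-equivariant, and put $\Sigma^2=\tau\sum_j\sigma(t_j)^2$.

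**Corollary 4.1 (The stability factor must grow).** *Suppose that all $n$ residues are resolved with probability at least $1/2$, and that $L_D$, $L_cT$, $\Sigma$ and $\|c\|$ are bounded independently of $n$. Then, for any number of steps,*
$$L_zT\ge\tfrac13\log n-O(1)\ \text{ if }G=SO(3),\qquad L_zT\ge\tfrac12\log n-O(1)\ \text{ if }G=O(3).$$

*Proof.* Each step multiplies a difference of states by at most $1+L_z\tau$. Summing the perturbations and applying Cauchy–Schwarz gives
$$\Lambda\le L_De^{L_zT}\sqrt{1+\Sigma^2}.$$
With the noise fixed, replacing $c$ by $c'$ moves $Z_J$ by at most $K_{\rm diff}\|c-c'\|$. Here $K_{\rm diff}=\frac{L_c}{L_z}(e^{L_zT}-1)\le L_cTe^{L_zT}$ is the constant of Yang et al. Hence $\Delta\le2\|c\|L_D(1+K_{\rm diff})$. Both sensitivities are $O(e^{L_zT})$, and Theorem 3.1 applies. ∎

## 5 Conclusion and Discussion

For Lipschitz samplers with Gaussian noise, giving up reflection equivariance lowers the optimal $\Lambda+\Delta$ from order $n^{1/2}$ to order $n^{1/3}$. No richer axial feature, higher tensor order or additional noise can improve this exponent.

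The results have several limits. They are asymptotic, and we report no experiments. They do not cover non-Gaussian priors on frames, or non-Lipschitz steps such as discrete choices and exact normalization. A binder docked rigidly to an asymmetric pocket already has $\Delta=\Omega(\sqrt n)$. The bounds are therefore informative for symmetric pockets and for peptides whose residues are mostly not oriented by the pocket.

Our constructions do not enforce chain connectivity or binding. They control $\Delta$ but not the Lipschitz constant in the pose, so we do not claim that the coefficient $1/3$ in Corollary 4.1 is attained.

The case with no pocket, $H=SO(3)$, remains open. There the least $\Lambda$ is $\Omega(n^{1/3})$ by Theorem 3.1, and $O(n^{1/2})$ by using $\Phi$ alone.

## Impact Statement

This work is theoretical and provides no molecular designs.

## A Theory Details

### A.1 Setup and notation

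We write $\gamma$ for standard Gaussian measure. Constants may change from line to line.

The map $\Pi$ replaces each singular value $\sigma$ of a matrix by $\min(\sigma,1)$. It is the nearest-point projection onto the operator-norm unit ball. So it is 1-Lipschitz and commutes with left multiplication by $O(3)$.

For a finite group $H\subset O(3)$ and $\eta\in(0,1)$, a **cutoff** is a Lipschitz function $\psi:\mathbb R^3\to[0,1]$ with two properties:

- the sets $\{s:\psi(h^{-1}s)>0\}$, for $h\in H$, are disjoint;
- $\gamma(\psi=1)\ge(1-\eta)/|H|$.

To obtain one, take an open Dirichlet fundamental domain $\mathcal D$ and set $\psi=\min(1,K\operatorname{dist}(\cdot,\mathcal D^c))$ with $K$ large. For trivial $H$, take $\psi\equiv1$.

We use three published results.

**Optimal transport** (Brenier, 1991; McCann, 1997). Let $A\subset\mathbb R^N$ be compact with $\gamma(A)>0$. There is an a.e. unique gradient of a convex function, $\mathcal T=\nabla u$, that pushes $\gamma$ to $\gamma(\cdot\mid A)$. The absolutely continuous part of the Hessian of $u$ satisfies
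$$\log\det D^2_{\rm ac}u(y)=\log\gamma(A)+\tfrac12\big(|\mathcal T(y)|^2-|y|^2\big)\quad\text{a.e.}\tag{1}$$

**Dold's theorem** (Dold, 1983). For a nontrivial finite group, there is no continuous equivariant map from an $r$-connected space to a free complex of dimension at most $r$.

**Sobolev interpolation** (Adams & Fournier, 2003, Chapter 5). Let $S^k_+$ be the nonnegative orthant of the unit sphere $S^k$, and let $p=k+1$. Lipschitz functions on $S_+^k$ satisfy $\|u\|_\infty\le C_k\|u\|_p^{1-k/p}\|u\|_{W^{1,p}}^{k/p}$. By Young's inequality, for $0<\rho\le1$,
$$\|u\|_\infty^p\le C_k\Big(\rho^{-k}\int|u|^p+\rho^{\,p-k}\int|\nabla u|^p\Big).\tag{2}$$

### A.2 A single residue

Let $h$ be as in Theorem 3.1, with order $m$ and $k=k(h)$. Let $\mathcal J$ be the join of $k+1$ copies of $\mathbb Z_m$. Its points are pairs $(x,j)\in S^k_+\times\mathbb Z_m^{k+1}$, where $j_a$ is forgotten when $x_a=0$. The space $\mathcal J$ is $(k-1)$-connected. The element $h$ acts on it by adding $1$ to every $j_a$.

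**Lemma A.1 (Obstruction).** *Every continuous $g:\mathcal J\to\mathbb R^{3\times3}$ with $g(hx)=hg(x)$ takes a singular value somewhere, that is, $\det g$ vanishes at some point.*

*Proof.* Suppose not. Since $\mathcal J$ is connected, $\det g$ has constant sign. This is a contradiction if $\det h=-1$.

In the other two cases $\mathcal J$ is simply connected. Take the orthogonal polar factor of $g$, negated if necessary, to obtain an equivariant map into $SO(3)$. Lift it to a map $\tilde g$ into the unit quaternions $S^3$. By connectedness, $\tilde g(hx)=\tilde h\tilde g(x)$ for one fixed lift $\tilde h$ of $h$. Iterating gives $\tilde h^m=1$.

Both lifts of a half-turn square to $-1$, which settles the case $k=2$. If $k=4$, then $\tilde h$ generates a free action of $\mathbb Z_m$ on $S^3$. Since $\mathcal J$ is 3-connected, $\tilde g$ contradicts Dold's theorem. ∎

**Lemma A.2 (One residue is sometimes nearly planar).** *Let $h$ act orthogonally on $\mathbb R^N$. Let $g:\mathbb R^N\to\mathbb R^{3\times3}$ be $\ell$-Lipschitz, with $\ell\ge1$ and $g(hy)=hg(y)$. Then*
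$$\gamma\{\sigma_3(g)<1/2\}\ge C_h^{-1}\ell^{-k}.$$

*Proof.* Put $\phi=(\frac12-\sigma_3(g))_+$ and $B=\{\phi>0\}$. Then $|\nabla\phi|\le\ell\,\mathbf 1_B$ a.e.

Take independent standard Gaussians $W_0,\dots,W_k$ in $\mathbb R^N$, and define the equivariant map
$$y(x,j)=\sum_{a=0}^k x_a\,h^{j_a}W_a.$$
By Lemma A.1, one of the functions $u_j=\phi(y(\cdot,j))$ attains the value $1/2$.

For fixed $(x,j)$, the point $y(x,j)$ and its derivatives in $k$ orthonormal tangent directions are independent standard Gaussians. Therefore
$$\mathbb E|u_j(x)|^p\le\gamma(B),\qquad \mathbb E|\nabla u_j(x)|^p\le C_k\ell^p\gamma(B).$$
Apply (2) with $\rho=1/\ell$, sum over $j$, and take expectations. This gives $2^{-p}\le C_k\,m^{k+1}\ell^k\gamma(B)$. ∎

### A.3 Noise stability of optimal transport

For independent standard Gaussians $y,y'$, write $y_\theta=y\cos\theta+y'\sin\theta$.

**Lemma A.3 (Noise stability).** *Let $A\subset\mathbb R^N$ be closed and invariant under an orthogonal map $h$. Suppose $\gamma(A)>e^{-t}$ with $t\ge1$. There is a measurable $v:\mathbb R^N\to\mathbb R^N$ such that $y+v(y)\in A$ and $v(hy)=hv(y)$ a.e., and*
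$$\mathbb E|v(y_\varepsilon)-v(y)|^2\le36\,t^{3/2}\varepsilon\qquad\text{for all }\varepsilon>0.\tag{3}$$

*Proof.* After intersecting with a large centered ball, we may assume that $A$ is compact. Let $\mathcal T=\nabla u$ be the transport map of Appendix A.1. It takes values in $A$ a.e., and it commutes with $h$ by uniqueness. We prove (3) for $\mathcal T-\mathrm{id}$.

**Step 1 (Smoothing).** Let $\mathcal T_\delta=\mathcal T*\omega_\delta$, where $\omega_\delta$ is a smooth even probability density supported in the ball of radius $\delta$. Then $\mathcal T_\delta$ is bounded and has bounded derivative.

The singular part of $D^2u$ is positive semidefinite, so $D\mathcal T_\delta\succeq D^2_{\rm ac}u*\omega_\delta\succ0$. The function $\log\det$ is monotone and concave. So (1) and Jensen's inequality give
$$\log\det D\mathcal T_\delta\ge\log\gamma(A)+\tfrac12\big(|\mathcal T_\delta|^2-|y|^2-\delta^2\big).$$

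Take $\delta$ small enough that $\log\gamma(A)-\delta^2/2\ge-t$. Until the end of the proof, write $v=\mathcal T_\delta-\mathrm{id}$ and $M=Dv$. The matrix $M$ is symmetric and $M\succ-I$. With $\Theta=\operatorname{tr}M-\log\det(I+M)\ge0$, the last inequality becomes
$$\Theta+\tfrac12|v|^2\le t+\operatorname{div}v-\langle y,v\rangle.\tag{4}$$

**Step 2 (A weighted estimate).** For smooth Lipschitz $w$, Gaussian integration by parts gives
$$\mathbb E\big[w(\operatorname{div}v-\langle y,v\rangle)\big]=-\mathbb E\langle\nabla w,v\rangle.$$
Taking $w=1$ in (4) yields $\mathbb E|v|^2\le2t$.

Now take $w=\sqrt{1+|v|^2}$. Because $M\succ-I$,
$$-\langle\nabla w,v\rangle=-\langle Mv,v\rangle/w\le|v|^2/w\le w.$$
Multiplying (4) by $w$ therefore gives $\mathbb E[w\Theta]\le(t+1)\mathbb Ew$. Also $\mathbb Ew\le\sqrt{1+2t}\le\sqrt{3t}$.

For $\mu>-1$ we have $\mu-\log(1+\mu)\ge\mu^2/(2+2|\mu|)$. Summing over the eigenvalues of $M$ gives
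$$2\Theta\ge\frac{\|M\|^2}{1+\|M\|}\ge\|M\|-1.$$
Consequently
$$\mathbb E\big[|v|\,\|M\|\big]\le\mathbb E[w(2\Theta+1)]\le(2t+3)\sqrt{3t}\le9t^{3/2}.\tag{5}$$

**Step 3 (Squared increments).** Put $\Psi(a)=|a|a$. Its derivative has operator norm $2|a|$. Moreover,
$$\langle\Psi(a)-\Psi(b),a-b\rangle=(|a|+|b|)\big(|a|^2+|b|^2-|a||b|-\langle a,b\rangle\big)\ge\tfrac12|a-b|^3.$$
Hence $|a-b|^2\le2|\Psi(a)-\Psi(b)|$.

For each $\theta$, the vectors $y_\theta$ and $\dot y_\theta$ are independent standard Gaussians. By (5),
$$\mathbb E|v(y_\varepsilon)-v(y)|^2\le4\int_0^\varepsilon\mathbb E\big[|v(y_\theta)|\,|M(y_\theta)\dot y_\theta|\big]\,d\theta\le36\,t^{3/2}\varepsilon.$$

Finally, $\mathcal T_\delta\to\mathcal T$ boundedly and a.e. as $\delta\to0$. So the estimate passes to $\mathcal T-\mathrm{id}$. ∎

### A.4 Proof of Theorem 3.1

**Step 1 (Truncate).** Apply $\Pi$ to each residue. This preserves equivariance and resolved residues, and it does not increase $\Lambda$ or $\Delta_h$. We may thus assume $\|F_i\|\le\sqrt3$.

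**Step 2 (Symmetrize).** Let $m$ be the order of $h$, and take a cutoff $\psi$ for $\langle h\rangle$ with $\eta=1/2$. For $j\in\mathbb Z_m$ put
$$\phi_j(s)=\psi(h^{-j}s)+\frac1m\Big(1-\sum_l\psi(h^{-l}s)\Big).$$
These functions are nonnegative, sum to one, and satisfy $\phi_j(hs)=\phi_{j-1}(s)$.

On the enlarged noise space with points $y=(s,z)\in\mathbb R^3\oplus V$, define
$$f(y)=\sum_j\phi_j(s)F(h^jc,z)=F(c,z)+\sum_j\phi_j(s)\big(F(h^jc,z)-F(c,z)\big).$$
Then $f(hy)=hf(y)$. The whole map $f$ is $\kappa$-Lipschitz with $\kappa=\Lambda+C_h\Delta_h$. Each single $f_i$ is bounded by $\sqrt3$ and, by Step 1, is $(\Lambda+C_h)$-Lipschitz.

Let $A$ be the set on which all $f_i$ are resolved. It is closed and $h$-invariant. Since $f(y)=F(c,z)$ when $\psi(s)=1$, we have $\gamma(A)\ge q/(2m)$. So Lemma A.3 applies with $t=C_h\log(e/q)\ge1$. Let $v$ be the map it provides.

**Step 3 (Repair).** Put $\varepsilon=1/(1+\Lambda)$ and
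$$g(y)=\mathbb E_{y'}\,f\big(y+v(y\cos\varepsilon+y'\sin\varepsilon)\big).$$
This is defined for every $y$, and $g(hy)=hg(y)$.

Let $\nu_y=\mathcal N(y\cos\varepsilon,\sin^2\!\varepsilon\,I)$, so that $g(y)=\int f(y+v(x))\,d\nu_y(x)$. The densities of $\nu_{y_1}$ and $\nu_{y_2}$ are at $L^1$ distance at most $\sqrt{2/\pi}\,|y_1-y_2|\cot\varepsilon$. Changing first the argument $y$ and then the measure gives
$$\|g_i(y_1)-g_i(y_2)\|\le(\Lambda+C_h+2/\varepsilon)\,|y_1-y_2|.$$
Thus each $g_i$ is $C_h(1+\Lambda)$-Lipschitz. By Lemma A.2,
$$\sum_{i=1}^n\gamma\{\sigma_3(g_i)<1/2\}\ge C_h^{-1}\,n\,(1+\Lambda)^{-k}.\tag{6}$$

**Step 4 (Count the nearly planar residues).** For a.e. $y$, every residue of $f(y+v(y))$ is resolved. Since $\sigma_3$ is 1-Lipschitz,
$$\#\{i:\sigma_3(g_i(y))<1/2\}\le4\|g(y)-f(y+v(y))\|^2\le4\kappa^2\,\mathbb E_{y'}|v(y_\varepsilon)-v(y)|^2.$$
By (3), the left side of (6) is at most $144\,\kappa^2t^{3/2}/(1+\Lambda)$. Hence $n\le C_h(1+\Lambda)^{k-1}\kappa^2t^{3/2}$, which is the claim. ∎

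### A.5 Construction of local frames

**Lemma A.4 (Local frames).** *Let $(\Gamma,k)$ be $(O(3),1)$, or $(SO(3),2)$, or $(\mathbb Z_m,4)$ with $\mathbb Z_m$ a rotation group of odd order $m\ge3$. For every $\lambda>0$ there are $C_\Gamma\lambda$-Lipschitz maps*
$$\Phi:\mathbb R^{3\times2}\to\mathbb R^{3\times3},\qquad U:\mathbb R^{3\times2}\to SO(3)$$
*such that $\Phi$ is $\Gamma$-equivariant, $\|\Phi\|\le\sqrt3$, and $\gamma(\Phi\ne U)\le C_\Gamma\lambda^{1-k}$.*

*Proof.* **Case $k=1$.** Take $\Phi=0$ and $U=I$.

**Case $k=2$.** Write $\Pi(\lambda X)=[u,u']$ and set $\Phi(X)=[u,u',u\times u']$. This map is $SO(3)$-equivariant and $\sqrt3\lambda$-Lipschitz.

Let $\sigma$ be the least singular value of $X$. When $\sigma\ge1/\lambda$, the value $\Phi(X)$ is a rotation $R(X)$ that does not depend on $\lambda$. Letting $\lambda$ vary shows that $dR$ has operator norm at most $\sqrt3/\sigma$ wherever $\sigma>0$.

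Let $\theta\in[0,\pi]$ be the rotation angle of $R(X)$. Put $\beta=\sigma(1-\theta/\pi)$, with $\beta=0$ when $\sigma=0$. This function is continuous.

On the open set $\{\beta>0\}$, the principal logarithm $\Omega=\log R(X)$ is smooth and bounded. Its derivative is at most $C/\sigma$, because the derivative of the exponential has singular values at least $2/\pi$ at angles below $\pi$. Since $\theta=\|\Omega\|/\sqrt2$, it follows that $|\nabla\beta|\le C$ a.e. on this set.

Let $\chi=\min(1,\lambda\beta)$, so that $\chi\le\lambda\sigma$. The product $\chi\Omega$ is locally $C\lambda$-Lipschitz on $\{\beta>0\}$ and extends continuously by zero. It is therefore globally $C\lambda$-Lipschitz. Set $U=\exp(\chi\Omega)$. Then $U=\Phi$ whenever $\beta\ge1/\lambda$.

For Gaussian $X$, the rotation $R(X)$ is Haar distributed and independent of $\sigma$. Its angle has density $(1-\cos\theta)/\pi\le2/\pi$. The Wishart matrix $X^\top X$ has density proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive cone. Shifting by $aI$ gives $\mathbb P(\sigma^2>a)=e^{-a}$. Therefore
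$$\mathbb P(\beta<1/\lambda)\le\frac2\lambda\,\mathbb E\sigma^{-1}=\frac{2\sqrt\pi}{\lambda}.$$

**Case $k=4$.** Identify $\mathbb R^3$ with the imaginary quaternions so that the rotation axis is $\mathbf i$. Let $\zeta_1,\zeta_2\in\mathbb C$ be the components of the columns of $X$ perpendicular to the axis. The generator $h$ multiplies them by $e^{2\pi\mathbf i/m}$.

Put $b=(m+1)/2$ and $P(re^{\mathbf i\alpha})=re^{\mathbf ib\alpha}$. The map $P$ is $b$-Lipschitz and preserves Gaussian measure. So $\xi=P(\zeta_1)+P(\zeta_2)\mathbf j$ is a standard Gaussian quaternion. The generator sends $\xi$ to $\tilde h\xi$, where $\tilde h=e^{2\pi\mathbf ib/m}$.

Let $Q(\xi)$ be the matrix of $x\mapsto\xi x\bar\xi$. The map $Q$ is multiplicative and Lipschitz on the unit ball, and $Q(\tilde h)=h$. Write $\operatorname{cl}(x)=x/\max(1,|x|)$, and let $\vartheta\in[0,\pi]$ be the angle between $\xi$ and $1$. Define
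$$\Phi=Q\big(\operatorname{cl}(\lambda\xi)\big),\qquad U=Q\Big(\exp\big(\vartheta\operatorname{cl}(\lambda\operatorname{Im}\xi)\big)\Big).$$
Then $\Phi$ is equivariant and $U\in SO(3)$.

We have $|\nabla\vartheta|\le1/|\xi|$ and $|\operatorname{cl}(\lambda\operatorname{Im}\xi)|\le\lambda|\xi|$. So the argument of the exponential, taken to be zero at $\xi=0$, is $(1+\pi)\lambda$-Lipschitz in $\xi$. When $|\operatorname{Im}\xi|\ge1/\lambda$, both maps equal $Q(\xi/|\xi|)$. The complementary event has probability at most $C\lambda^{-3}$. ∎

### A.6 Proofs of Theorems 3.2 and 3.3

**Step 1 (Lower bounds).** For Theorem 3.2, apply Theorem 3.1 with the inversion or with a half-turn. If $\Lambda\le\Lambda_0$ and $\Lambda_0\ge1$, the half-turn gives $n\le C_q\Lambda_0(\Lambda_0^2+\Delta^2)$. For $\Lambda_0\le an^{1/3}$ with $a$ small, this forces $\Delta^2\ge n/(2C_q\Lambda_0)$.

For Theorem 3.3, choose $h\in H$, so that $\Delta_h=0$. According to the row of the table, take $h$ to be a nontrivial rotation of odd order, a half-turn, or an improper element. A rotation group of even order contains a half-turn by Cauchy's theorem. Theorem 3.1 then gives $\Lambda=\Omega(n^{1/(k+1)})$.

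**Step 2 (The sampler).** Take $(\Gamma,k)$ from Lemma A.4 with $H\subset\Gamma$, and take a cutoff $\psi$ for $H$ with parameter $\eta$. The noise is $z=(s,X)$, where $s\in\mathbb R^3$ and $X=(X_1,\dots,X_n)\in(\mathbb R^{3\times2})^n$. Put
$$\mathbf\Phi(X)=(\Phi(X_i))_i,\qquad \mathbf D(X)=\big(U(X_i)-\Phi(X_i)\big)_i.$$
Both maps act blockwise, so both are $C_\Gamma\lambda$-Lipschitz. Define
$$f(z)=\mathbf\Phi(X)+\sum_{h\in H}\psi(h^{-1}s)\,h\,\pi_r\big(\mathbf D(h^{-1}X)\big),\qquad F(Rc,z)=Rf(R^{-1}z).$$
The map $f$ is $H$-equivariant, so $F$ is well defined and $G$-equivariant.

We have $\Lambda\le C_{H,\Gamma,\eta}(\lambda+r)$, and $\Lambda\le C_\Gamma\lambda$ when $H$ is trivial. If $\Gamma=G$, then $\|F(Rc,z)-\mathbf\Phi(X)\|\le r$ for all $R$. In that case $\Delta\le2r$.

**Step 3 (Success probability).** Lemma A.4 gives $\mathbb E\|\mathbf D\|^2\le12C_\Gamma n\lambda^{1-k}$. Choose
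$$r^2=12C_\Gamma\,n\lambda^{1-k}/\eta.$$
For $h\in H$, consider the event that $\psi(h^{-1}s)=1$ and $\|\mathbf D(h^{-1}X)\|\le r$. These events are disjoint. By independence and Markov's inequality, each has probability at least $(1-\eta)^2/|H|$.

On the event for $h$, equivariance of $\Phi$ gives $f_i(z)=hU(h^{-1}X_i)$ for all $i$. If $h$ is a rotation, all residues are then valid. The success probability is therefore at least $(1-\eta)^2$ when $H\subset SO(3)$, and at least half of that otherwise. A small $\eta$ makes the sampler successful.

**Step 4 (Choice of parameters).** Take $\lambda=n^{1/(k+1)}$, so that $r=O(n^{1/(k+1)})$.

Choosing $\Gamma=G$ proves the first part of Theorem 3.2. For the second part, take instead $\lambda=\Lambda_0/C_\Gamma$, which gives $\Lambda\le\Lambda_0$ and $\Delta=O(\sqrt{n/\Lambda_0})$.

For the last three rows of Theorem 3.3, choose $\Gamma=H$, $SO(3)$ and $O(3)$, respectively. The first choice is allowed because rotation groups of odd order are cyclic. For trivial $H$, the sampler $F(Rc,z)=(R,\dots,R)$ has $\Lambda=0$. ∎
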